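# Kriging Interpolation as a Limit of Conditioning on Small Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a Gaussian process known on an infinite set, the spectral Kriging formula of Bay and Gauthier gives a regular conditional probability. This property says nothing about any individual datum. We prove that, at every datum where the series converges uniformly, their distribution is the limit of the elementary conditional distributions given a small $L^2$ ball. More precisely, the conditional mean given such a ball is close to a Kriging predictor with a nugget, uniformly over all data. This identifies exactly the data at which the limit exists. No further assumption on the covariance is needed, although Lebesgue's differentiation theorem fails for Gaussian measures. For the balls of any continuous norm, convergence holds in mean, and almost surely under a stability condition. An example with uniform balls shows that this condition is sharp.

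*Keywords:* Kriging, Gaussian measure, regular conditional probability, small balls, differentiation of measures, nugget effect, Karhunen-Loève expansion, Brownian sheet

---

## 1. Introduction

To observe a process exactly is to condition on an event of probability zero, whereas a real observation locates the path only up to some tolerance. We begin with the notation and with the known formula for exact observations.

Let $\mathcal X$ be a compact metric space and $(Y_x)_{x\in\mathcal X}$ a centered Gaussian process with continuous paths and covariance $K$. Write $\|\cdot\|$ for the uniform norm of $C(\mathcal X)$ and put $\sigma^2=\max_xK(x,x)$. Let $\mathcal S\subset\mathcal X$ be closed, let $Y_{\mathcal S}$ be the restriction of $Y$ to $\mathcal S$, and let $\gamma$ be its law. Fix a finite measure $\mu$ with support $\mathcal S$.

The operator with kernel $K$ on $L^2(\mathcal S,\mu)$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_k$. These extend continuously to $\mathcal X$ by $\lambda_k\phi_k(x)=\int K(x,s)\phi_k(s)\mu(ds)$, and $\sum_k\lambda_k\phi_k(x)^2\le\sigma^2$. The variables $\eta_k=\lambda_k^{-1/2}\int\phi_k(s)Y_s\,\mu(ds)$ form an orthonormal basis of the Gaussian space $\mathbf H_{\mathcal S}$ spanned by the $Y_s$, $s\in\mathcal S$.

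Bay and Gauthier [1, theorems 2.1 and 2.2] prove that

$$Y=Z+\epsilon,\qquad Z=\sum_k\sqrt{\lambda_k}\,\eta_k\phi_k, \tag{1}$$

where the series converges uniformly with probability 1, and the Gaussian process $\epsilon$ is independent of $Z$ and vanishes on $\mathcal S$. For $m\in C(\mathcal X)$, denote by $\mathcal N_m$ the law of $m+\epsilon$. For a datum $y$, put

$$m(y)=\sum_ky_k\phi_k,\qquad y_k=\int_{\mathcal S}\phi_k\,y\,d\mu, \tag{2}$$

whenever this series converges uniformly. Their main theorem states that the family $\mathcal N_{m(y)}$ is a regular conditional probability of $Y$ given $Y_{\mathcal S}=y$.

Gaussian conditional distributions in Banach and Hilbert spaces are described in [2, 3]. Steinwart [4] obtains them, for almost all $y$, as limits of conditioning on finitely many exact observations. The small noise limit for finitely many nonlinear observations is treated in [5]. These results leave open whether $\mathcal N_{m(y)}$ approximates the law of $Y$ given that $Y_{\mathcal S}$ is within distance $r$ of $y$.

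That law is the $\gamma$-average of $\mathcal N_{m(z)}$ over a ball. The answer is therefore immediate when $m$ is a bounded operator, which is the case of the continuous disintegrations of LaGatta [6]. Otherwise one would like to use a differentiation theorem for $\gamma$. In Hilbert space, such a theorem holds in measure when $\sup_k\lambda_{k+1}/\lambda_k<1$ [7]. It holds almost everywhere for bounded functions when $\lambda_{k+1}\le k^{-a}\lambda_k$ with $a>5/2$ [8]. But it is false in general [9], even for eigenvalues with power decay [10] (see also [11, 12] for recent work). Conditioning on small balls centered at the origin, or in the reproducing kernel Hilbert space, is classical [13, 14]. In infinite dimension these centers form a null set.

Here we answer the question under the hypotheses of [1] alone. Theorem 2.1 treats the balls of $L^2(\mathcal S,\mu)$. It gives an estimate that is uniform in the data, a necessary and sufficient condition for convergence, and convergence wherever (2) converges uniformly. Theorem 2.2 treats arbitrary norms. Section 3 applies the criterion to the Brownian sheet and constructs a process for which conditioning on uniform balls diverges at almost every datum. The classical inequalities (G1)–(G6) used in the proofs are stated in Appendix A.

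## 2. Main results

Let $N$ be a continuous norm on $C(\mathcal S)$. When the event $B=\{N(Y_{\mathcal S}-y)\le r\}$ has positive probability, write $\mathbb E_B$ for the expectation given $B$, and set

$$P_r^y=\mathbb P(Y\in\cdot\mid B),\qquad m_r(y)=\mathbb E_BY .$$

For $1\le q<\infty$, let $W_q$ be the Wasserstein distance of order $q$ on $(C(\mathcal X),\|\cdot\|)$. Convergence for $W_q$ implies weak convergence. We measure the stability of the prediction by

$$\omega(r)=\inf_A\big\{r\|A\|+\mathbb E\|Z-AY_{\mathcal S}\|\big\},$$

where $A$ ranges over the bounded linear operators from $(C(\mathcal S),N)$ to $C(\mathcal X)$. Lemma 2.1 shows that $\omega(r)$ always tends to $0$ with $r$. The letters $C$ and $c$ denote positive absolute constants.

Suppose first that $N$ is the norm of $L^2(\mathcal S,\mu)$. We then allow any $y$ in the closed span $\mathcal Y$ of the $\phi_k$ in $L^2(\mathcal S,\mu)$. This space is the support of the law of $Y_{\mathcal S}$ in $L^2(\mathcal S,\mu)$, so $P_r^y$ is defined for all $r>0$. The Kriging predictor with nugget $\tau>0$ is

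$$M_\tau(y)=\sum_kp_k\,y_k\phi_k,\qquad p_k=\frac{\lambda_k}{\lambda_k+\tau}.$$

This series converges uniformly for every $y\in\mathcal Y$, since the Schwarz inequality gives

$$\Big\|\sum_ka_k\phi_k\Big\|^2\le\sigma^2\sum_k\frac{a_k^2}{\lambda_k}. \tag{3}$$

We match the nugget to the radius by a form of the discrepancy principle of regularization theory:

$$r^2=\sum_k\left(\frac{\lambda_k\tau}{\lambda_k+\tau}+\frac{\tau^2y_k^2}{(\lambda_k+\tau)^2}\right). \tag{4}$$

The right side increases continuously and strictly with $\tau$, from $0$ to $\sum_k(\lambda_k+y_k^2)$. Hence, for $r^2<\sum_k\lambda_k$, there is a unique solution $\tau=\tau(r,y)$.

**Theorem 2.1 (*Mean Square Balls*)**

*Let $N$ be the norm of $L^2(\mathcal S,\mu)$.*

*(i) There is an absolute constant $n_0$ such that, if $n\ge n_0$ and $0<r^2\le n\lambda_n/2$, then for every $y\in\mathcal Y$, with $\tau=\tau(r,y)$,*

$$\|m_r(y)-M_\tau(y)\|\le\frac{C\sigma}{\sqrt n},\qquad W_q\big(P_r^y,\mathcal N_{M_\tau(y)}\big)\le C\Big(\frac{\sigma}{\sqrt n}+\sqrt q\,\omega(r)\Big).$$

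*(ii) For every $y\in\mathcal Y$, the measure $P_r^y$ has a weak limit as $r\to0$ if and only if $M_\tau(y)$ has a uniform limit $m$ as $\tau\to0$. In that case $W_q(P_r^y,\mathcal N_m)\to0$ for all $q$.*

*(iii) This happens, with $m=m(y)$, at every $y\in\mathcal Y$ for which the series (2) converges uniformly. In particular, it happens for $\gamma$-almost every $y$.*

The bounds in (i) do not depend on $y$. They hold even at data for which both $m_r(y)$ and $M_\tau(y)$ are unbounded.

**Remark 1 :** Let $y\in L^2(\mathcal S,\mu)$ be at distance $\delta>0$ from $\mathcal Y$. Conditioning on the ball of radius $r$ around $y$ is the same as conditioning on the ball of radius $(r^2-\delta^2)^{1/2}$ around its projection. Thus (ii) and (iii) hold with $r\downarrow\delta$, and every measure $\mathcal N_{m(y)}$ is a limit of elementary conditional distributions. □

The proof rests on three lemmas. The first one reduces the problem to the means and holds for every norm.

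**Lemma 2.1**

*For any continuous norm $N$, we have $\omega(r)\to0$ as $r\to0$. Whenever $P_r^y$ is defined,*

$$W_q\big(P_r^y,\mathcal N_{m_r(y)}\big)\le C\sqrt q\,\omega(r). \tag{5}$$

*If $P_r^y$ is defined for all $r>0$, it converges weakly as $r\to0$ if and only if $m_r(y)$ converges uniformly.*

**Proof:** The variables $\ell(Y_{\mathcal S})$, with $\ell$ an $N$-continuous linear form, are dense in $\mathbf H_{\mathcal S}$. Indeed, if $\zeta\in\mathbf H_{\mathcal S}$ is orthogonal to all of them, every such $\ell$ vanishes at the function $\mathbb E(\zeta Y_{\mathcal S})$. This function is then zero by the Hahn-Banach theorem, and so $\zeta=0$. Now truncate the series (1) and approximate each remaining $\eta_k$ by a variable $\ell(Y_{\mathcal S})$. This gives bounded operators $A$ with $\mathbb E\|Z-AY_{\mathcal S}\|$ arbitrarily small. Hence $\omega(r)\to0$.

Fix $A$ and put $\Xi=Z-AY_{\mathcal S}$. By (1), $\Xi=\sum_k\eta_ke_k$ for some $e_k\in C(\mathcal X)$, and the series converges in every $L^q$ by (G2). Given $B$, the vector $(\eta_1,\dots,\eta_n)$ has a log-concave density with respect to the standard Gaussian measure, by (G1). Apply Hargé's inequality (G3) to $x\mapsto\|\sum_{k\le n}x_ke_k\|^q$ and let $n$ increase. We get

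$$\mathbb E_B\|\Xi-\mathbb E_B\Xi\|^q\le\mathbb E\|\Xi\|^q. \tag{6}$$

On $B$ we also have $\|AY_{\mathcal S}-\mathbb E_BAY_{\mathcal S}\|\le2r\|A\|$. Using (G2) and taking the infimum over $A$, we obtain

$$\big(\mathbb E_B\|Z-\mathbb E_BZ\|^q\big)^{1/q}\le C\sqrt q\,\omega(r).$$

The event $B$ depends only on $Z$. Therefore $m_r(y)=\mathbb E_BZ$ and, given $B$, the pair $(Z+\epsilon,\ m_r(y)+\epsilon)$ is a coupling of the two measures in (5). This proves (5), and with it the "if" part of the last assertion.

Conversely, suppose that $P_r^y$ converges weakly. By (5), $\mathcal N_{m_r(y)}$ has the same limit. Along any sequence $r_j\to0$, tightness gives a compact set $\Gamma$ of mass greater than $1/2$ for $\mathcal N_0$ and for every $\mathcal N_{m_{r_j}(y)}$. Then $m_{r_j}(y)$ belongs to the compact set $\Gamma-\Gamma$. For any limit point $m$, the measure $\mathcal N_m$ is the weak limit. This determines $m$, so $m_r(y)$ converges. ■

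In the next two lemmas, $N$ is the norm of $L^2(\mathcal S,\mu)$ and $y\in\mathcal Y$. We write

$$Q=N(Y_{\mathcal S}-y)^2=\sum_k(\sqrt{\lambda_k}\eta_k-y_k)^2 .$$

For $\operatorname{Re}z>0$, independence gives

$$L(z):=\mathbb E\,e^{-zQ}=\prod_k(1+2z\lambda_k)^{-1/2}\exp\Big(-\frac{zy_k^2}{1+2z\lambda_k}\Big). \tag{7}$$

**Lemma 2.2**

*For every $r>0$ we have, with uniform convergence,*

$$m_r(y)=\sum_k\theta_k\,y_k\phi_k,\qquad\theta_k=\mathbb E\Big(\exp\Big(-\frac{r^2-Q}{2\lambda_k}\Big)\ \Big|\ Q\le r^2\Big).$$

**Proof:** For $t\ge0$, put

$$F(t)=\mathbb P(Q\le t),\qquad f_k(t)=\mathbb E\big(e^{-(t-Q)/(2\lambda_k)}\mathbf 1_{Q\le t}\big).$$

By Fubini's theorem, their Laplace transforms are respectively

$$\frac{L(z)}{z}\qquad\text{and}\qquad\frac{L(z)}{z+1/(2\lambda_k)}. \tag{8}$$

For $s>0$, completing the square in $\eta_k$ gives

$$\frac1s\,\mathbb E\big(\sqrt{\lambda_k}\eta_k\,e^{-sQ}\big)=\frac{y_kL(s)}{s+1/(2\lambda_k)} .$$

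The left side is the Laplace transform of $t\mapsto\mathbb E(\sqrt{\lambda_k}\eta_k\mathbf 1_{Q\le t})$. This function and $y_kf_k$ are bounded and right continuous, so they are equal. Hence $\mathbb E_B(\sqrt{\lambda_k}\eta_k)=\theta_ky_k$. The series (1) converges in $L^1$ with values in $C(\mathcal X)$, so we may apply $\mathbb E_B$ term by term. ■

Conditioning on a ball is thus a summation method for the series (2), with weights that depend on $y$. We compare them with the weights $p_k$ by exponential tilting and Fourier inversion. This method is classical for small ball probabilities [15, 14] and for conditional limit theorems [16]. The point here is that the quantity $V$ below controls both the error of the method and the size of the data.

**Lemma 2.3**

*Let $\tau$ solve (4), and put*

$$b_k=\frac{y_k^2}{2\lambda_k}\,p_k(1-p_k),\qquad V=\sum_k\Big(\frac{p_k^2}{4}+b_kp_k\Big).$$

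*There is an absolute constant $n_0$ such that, if $\tau\le\lambda_{n_0}$, then for all $k$*

$$|\theta_k-p_k|\le\frac CV\,p_k(1-p_k).$$

**Proof:** We take $n_0\ge16$. The hypothesis gives $p_k\ge1/2$ for $k\le n_0$, and therefore $V\ge n_0/16\ge1$. Put $s=1/(2\tau)$. Then $b_k=sy_k^2(1-p_k)^2$, and (4) reads $sr^2=\sum_k(p_k/2+b_k)$. In particular, $V$ is finite.

For real $v$, define

$$\chi(v)=e^{isr^2v}\,\frac{L(s(1+iv))}{L(s)}.$$

Since $1+2s(1+iv)\lambda_k=(1+2s\lambda_k)(1+ivp_k)$, formula (7) gives $\chi=e^\Psi$ with

$$\Psi(v)=\sum_k\left(\frac{ivp_k-\log(1+ivp_k)}{2}-\frac{b_kp_kv^2}{1+ivp_k}\right).$$

For real $x$, we have $|ix-\log(1+ix)+x^2/2|\le|x|^3/3$ and $\log(1+x^2)\ge x^2/(1+x^2)$. As $0<p_k<1$, it follows that

$$|\Psi(v)+Vv^2|\le V|v|^3,\qquad\operatorname{Re}\Psi(v)\le-\frac{Vv^2}{1+v^2}.$$

For $|v|\le1$, these bounds give

$$|\chi(v)-e^{-Vv^2}|\le V|v|^3e^{-Vv^2/2}.$$

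For $|v|\ge1$, they give $|\chi(v)|\le e^{-V/2}$. The first 16 terms of $\Psi$ also give $|\chi(v)|\le(1+v^2/4)^{-4}$. Taking the geometric mean, we get $|\chi(v)|\le e^{-V/4}(1+v^2/4)^{-2}$ for $|v|\ge1$. Altogether,

$$\int_{\mathbb R}|v|^j\,|\chi(v)-e^{-Vv^2}|\,dv\le CV^{-1-j/2},\qquad j=0,1,2. \tag{9}$$

Since $\chi$ is integrable, we may invert the transforms (8) on the line $z=s(1+iv)$. With $\kappa=e^{sr^2}L(s)/(2\pi)$, we find

$$F(r^2)=\kappa\int\frac{\chi(v)}{1+iv}\,dv,\qquad f_k(r^2)=\kappa\int\frac{p_k\,\chi(v)}{1+ivp_k}\,dv .$$

As $\theta_k=f_k(r^2)/F(r^2)$, this yields

$$\theta_k-p_k=p_k(1-p_k)\ \frac{\displaystyle\int\frac{iv\,\chi(v)}{(1+iv)(1+ivp_k)}\,dv}{\displaystyle\int\frac{\chi(v)}{1+iv}\,dv}.$$

By (9) and $|(1+iv)^{-1}-1|\le|v|$, the denominator differs from $\sqrt{\pi/V}$ by at most $C/V$. It is therefore at least $V^{-1/2}$ if $n_0$ is large enough.

In the numerator, the factor of $\chi(v)$ differs from $iv$ by at most $2v^2$. Since $\int ve^{-Vv^2}dv=0$, inequality (9) bounds both $|\int v\chi\,dv|$ and $\int v^2|\chi|\,dv$ by $CV^{-3/2}$. The lemma follows. ■

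**Proof of theorem 2.1 :** Let $r^2\le n\lambda_n/2$ with $n\ge n_0$. If we had $\tau>\lambda_n$, each of the first $n$ terms of (4) would exceed $\lambda_n/2$. Hence $\tau\le\lambda_n$, and $V\ge n/16$. By lemmas 2.2 and 2.3 and inequality (3),

$$\|m_r(y)-M_\tau(y)\|^2\le\frac{C^2\sigma^2}{V^2}\sum_k\frac{y_k^2}{\lambda_k}p_k^2(1-p_k)^2\le\frac{C^2\sigma^2}{V^2}\sum_k2b_kp_k\le\frac{2C^2\sigma^2}{V}\le\frac{32C^2\sigma^2}{n}.$$

Together with (5), this proves (i).

If there are finitely many eigenvalues, then $m_r(y)$ and $M_\tau(y)$ both tend to $m(y)$, because $e^{-r^2/(2\lambda_k)}\le\theta_k\le1$. Lemma 2.1 then gives (ii) and (iii).

Otherwise, (i) shows that $\|m_r(y)-M_{\tau(r,y)}(y)\|\to0$. The map $r\mapsto\tau(r,y)$ is an increasing homeomorphism between two intervals with left endpoint $0$. So $m_r(y)$ converges if and only if $M_\tau(y)$ does, with the same limit, and lemma 2.1 gives (ii).

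For (iii), put $R_n=m(y)-\sum_{k\le n}y_k\phi_k$ and $p_0=1$. Summation by parts gives

$$m(y)-M_\tau(y)=\sum_{n\ge0}(p_n-p_{n+1})R_n .$$

The weights are nonnegative, their sum is $1$, and each tends to $0$ with $\tau$. Since $\|R_n\|\to0$, we conclude that $M_\tau(y)\to m(y)$. ■

Other norms, and first of all the uniform norm, are just as natural for measuring a tolerance. Lemma 2.2 is not available for them, but the limit can still be identified.

**Theorem 2.2 (*Arbitrary Balls*)**

*Let $N$ be any continuous norm on $C(\mathcal S)$, and put $\beta(r)=-\log\mathbb P(N(Y_{\mathcal S})\le r)$.*

*(i) For all $r>0$ and $q\ge1$,*

$$\Big(\int W_q\big(P_r^y,\mathcal N_{m(y)}\big)^q\,\gamma(dy)\Big)^{1/q}\le C\sqrt q\,\omega(r).$$

*In particular, $P_r^y$ always converges to $\mathcal N_{m(y)}$ in $\gamma$-probability.*

*(ii) For $\gamma$-almost every $y$, every $q\ge1$ and all sufficiently small $r$,*

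$$W_q\big(P_r^y,\mathcal N_{m(y)}\big)\le C\,\omega(r)\sqrt{\log\big(\beta(r/8)+\log(1/r)\big)}.$$

*In particular, if $\beta(r)=O(r^{-a})$ for some $a$, the convergence is almost sure as soon as*

$$\omega(r)\sqrt{\log(1/r)}\longrightarrow0. \tag{10}$$

**Remark 2 :** The hypothesis $\beta(r)=O(r^{-a})$ holds when $\mathcal S\subset\mathbb R^d$ and $K$ is Hölder continuous (see [17]). Theorem 3.1 shows that (10) is sharp under this hypothesis on $\beta$. □

**Proof of theorem 2.2 :** Put $F_y(r)=\mathbb P(N(Y_{\mathcal S}-y)\le r)$. For $y$ in the support of $\gamma$, which contains $0$, this function is positive on $(0,\infty)$. It is log-concave by (G1), hence continuous. The coupling used in lemma 2.1 shows that

$$W_q\big(P_r^y,\mathcal N_{m(y)}\big)\le\Delta_q(r,y):=\big(\mathbb E_B\|Z-m(y)\|^q\big)^{1/q}.$$

We prove both bounds for $\Delta_q$.

*(i)* Take $y=Y'_{\mathcal S}$, where primes denote an independent copy. The expectation $\mathbb E_B$ acts on $Y$ only. Fix $A$, and let $\Xi=\sum_k\eta_ke_k$ be as in lemma 2.1. We claim that

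$$\mathbb E\|\mathbb E_B\Xi\|^q\le(\pi/2)^q\,\mathbb E\|\Xi\|^q. \tag{11}$$

Write $\eta=(\eta_1,\dots,\eta_n)$. Let $D\subset\mathbb R^n$ be the symmetric convex body defined by $N(\sum_{k\le n}x_k\sqrt{\lambda_k}\phi_k)\le r$, and let

$$T(x)=\mathbb E(\eta\mid\eta\in x+D).$$

Differentiating $\mathbb P(\eta\in x+D)=(2\pi)^{-n/2}\int_De^{-|x+u|^2/2}du$ gives

$$T(x)=-\nabla\log\mathbb P(\eta\in x+D),\qquad\nabla T(x)=I-\operatorname{Cov}(\eta\mid\eta\in x+D).$$

The first identity and (G1) give $\nabla T\ge0$, and the second gives $\nabla T\le I$. Moreover $T$ is odd. So (G4) applies, and proves (11) for the series truncated after $n$ terms.

Since $F_0$ is continuous, $N(Y_{\mathcal S}-Y'_{\mathcal S})\ne r$ almost surely. Hence, for almost every $Y'$, the indicators of the truncated events converge almost surely to $\mathbf 1_B$, and the truncated conditional means converge to $\mathbb E_B\Xi$. Fatou's lemma gives (11).

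On $B$ we have

$$\|Z-Z'\|\le r\|A\|+\|\Xi-\mathbb E_B\Xi\|+\|\mathbb E_B\Xi\|+\|\Xi'\|,$$

and $Z'=m(Y'_{\mathcal S})$. By (6), (11) and (G2), after taking the infimum over $A$,

$$\Big(\int\Delta_q(r,y)^q\,\gamma(dy)\Big)^{1/q}\le C\sqrt q\,\omega(r). \tag{12}$$

*(ii)* We need a lower bound for balls with a random center, of the kind proved by Dereich [18]. Put $\delta=2^{-k-2}$, $n_k=\lceil\beta(\delta)\rceil+k$ and $\rho=2\sqrt{2n_k}$. By (G5), outside a set of measure at most $e^{-n_k}$, the datum $y$ is within $N$-distance $\delta$ of a vector $h$ of Cameron-Martin norm at most $\rho$. In that case

$$F_y(2^{-k-1})\ge F_h(\delta)\ge e^{-\rho^2/2}F_0(\delta)\ge e^{-5n_k}.$$

By the Borel-Cantelli lemma, for almost every $y$ this holds for all large $k$. By concavity, the slope of $\log F_y$ on $[2^{-k},2^{-k+1}]$ is then at most $5n_k2^{k+1}$.

Divide this interval into $n_k$ equal parts. If $r$ lies in a part with right endpoint $r'$, then $F_y(r')\le e^{10}F_y(r)$. Since the balls are nested,

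$$\Delta_q(r,y)\le e^{10}\Delta_q(r',y).$$

Now take $q_k=3\log n_k$. By (12) and Markov's inequality, outside a set of measure $n_ke^{-q_k}\le k^{-2}$, all $n_k$ right endpoints satisfy $\Delta_{q_k}(r',y)\le eC\sqrt{q_k}\,\omega(r')$. Apply the Borel-Cantelli lemma again. The result follows because $\omega(r')\le2\omega(r)$, because $\Delta_q\le\Delta_{q_k}$ for large $k$, and because $n_k\le\beta(r/8)+\log_2(1/r)+2$. ■

## 3. Illustration: Convergence and Divergence on Small Balls

### 3.1. The Brownian sheet case

Let $Y$ be the Brownian sheet on $\mathcal X=[0,R]^2$, with $R\ge1$. Let $\mathcal S$ be the unit quarter-circle, parametrized by its angle $t\in[0,\pi/2]$, and let $\mu$ be arc length. By [1, section 3.1],

$$\lambda_k=\frac1{4k^2-1},\qquad\phi_k(t)=\frac2{\sqrt\pi}\sin2kt\quad\text{on }\mathcal S .$$

On $\mathcal S$, the series (2) is thus a Fourier series. It diverges for some continuous data that vanish at both ends. The criterion of theorem 2.1 covers these data too.

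**Corollary 3.1**

*Let $N$ be the norm of $L^2(\mathcal S,\mu)$ and let $y\in L^2(\mathcal S,\mu)$. Then $P_r^y$ converges weakly as $r\to0$ if and only if $y$ has a continuous version with $y(0)=y(\pi/2)=0$.*

**Proof:** The formulas of [1, theorem 3.1] have the form $Z_x=\int_{\mathcal S}Y\,d\nu_x$, where the signed measures $\nu_x$ have uniformly bounded total variation. Taking the covariance with $\eta_k$ gives $\phi_k(x)=\int\phi_k\,d\nu_x$. So $M_\tau(y)$ converges uniformly on $\mathcal X$ if and only if it does so on $\mathcal S$.

A uniform limit on $\mathcal S$ is continuous, vanishes at both ends, and equals $y$ almost everywhere. Conversely, for $\tau<1$ and $a^2=\tau/(1-\tau)$, we have

$$p_k=\frac1{1-\tau}\cdot\frac1{1+4k^2a^2}.$$

Hence, on $\mathcal S$, the function $(1-\tau)M_\tau(y)$ is the convolution of the odd $\pi$-periodic extension of $y$ with the density $e^{-|t|/a}/(2a)$. It converges uniformly when this extension is continuous. ■

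### 3.2. The uniform ball case

We now show that the almost sure convergence of theorem 2.1 does not extend to uniform balls. The idea is to build a norm whose ball of radius $j$ reveals one noisy measurement $\xi_0+\xi_j$ of a variable $\xi_0$ and hides all the others. As the radius varies, the conditional mean of $\xi_0$ follows each measurement in turn, including the largest one.

Let $J$ be a large integer. Let $X$ be a standard Gaussian vector with real components $\xi_0,\dots,\xi_J$ and vector components $w_j\in\mathbb R^{J^5}$ and $v_j\in\mathbb R^{J^{11}}$, for $1\le j\le J$. With $|\cdot|$ the Euclidean norm, define the seminorms

$$U_j(X)=\Big(j+\frac12\Big)\frac{|w_j|}{\sqrt{2J^5}},\qquad V_j(X)=\Big(j-\frac12\Big)\frac{|v_j|}{\sqrt{2J^{11}}},$$

$$N_J(X)=\max_{1\le j\le J}\ \max\Big\{\frac{|\xi_0+\xi_j|}{J}+U_j(X),\ \ \frac{U_j(X)}{4J}+V_j(X)\Big\}.$$

Put $h_J(r,x)=\mathbb E(\xi_0\mid N_J(X-x)\le r)$. This is an odd function of $x$.

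**Lemma 3.1**

*Let $X'$ be an independent copy of $X$. With probability tending to $1$ as $J\to\infty$,*

$$\max_{i\in\{1,\dots,J\}}h_J(i,X')\ge\tfrac15\sqrt{\log J}.$$

**Proof:** Write $U_j$ and $V_j$ for the values of these seminorms at $X-X'$. Let $F_j$ and $G_j$ be their distribution functions given $X'$. They are positive and log-concave on $(0,\infty)$. By (G6),

$$\mathbb P\big(|U_j-j-\tfrac12|\ge\tfrac14\big)\le2e^{-cJ^3},\qquad\mathbb P\big(|V_j-j+\tfrac12|\ge\tfrac14\big)\le2e^{-cJ^9}.$$

By Markov's inequality and a union bound, with probability tending to $1$ we have, for all $j$,

$$F_j(j+\tfrac14)\le e^{-J^2},\quad F_j(j+\tfrac34)\ge1-e^{-J^2},\quad G_j(j-\tfrac34)\le e^{-J^8},\quad G_j(j-\tfrac14)\ge1-e^{-J^8}. \tag{13}$$

Put $u_j=\xi_0'+\xi_j'$. With probability tending to $1$ we also have

$$\max_j|w_j'|^2\le2J^5,\qquad\sqrt{\log J}\le\max_ju_j\le\max_j|u_j|\le2\sqrt{\log J}.$$

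Fix such an $X'$. From (13) and log-concavity we get, for $\delta\ge0$,

$$F_j(t-\delta)\le e^{-J^2\delta}F_j(t)\ \text{ if }t\le j+\tfrac14,\qquad G_j(t-\delta)\le e^{-J^8\delta}G_j(t)\ \text{ if }t\le j-\tfrac34. \tag{14}$$

The shift inequality in (G5) gives, for large $J$,

$$F_j(\tfrac14)\ge e^{-J^5}\,\mathbb P\big(|\xi_0|\le\tfrac1{4J}\big)^{J^5}\ge e^{-J^6}. \tag{15}$$

Let $i$ be the index of the largest $u_j$, and put $a=u_i$. We condition on the ball of radius $i$. Define

$$f_j(u)=\mathbb P\Big(\frac{|u|}J+U_j\le i,\ \ \frac{U_j}{4J}+V_j\le i\Big),\qquad\bar f_j=\frac{f_j}{f_j(0)}.$$

The functions $\bar f_j$ are even, log-concave and at most $1$. There are three cases.

- *$j<i$.* If $|u|\le J/4$, both constraints hold as soon as $U_j\le j+\frac34$ and $V_j\le j-\frac14$. By (13), $\bar f_j(u)\ge1-2e^{-J^2}$.

- *$j>i$.* If $|u|\le J/4$, the first constraint can fail only when $U_j>\frac12$. Hence $f_j(0)-f_j(u)\le G_j(i-\frac1{8J})$. On the other hand, $f_j(0)\ge F_j(\frac14)\,G_j(i-\frac1{16J})$. By (14) and (15), $1-\bar f_j(u)\le e^{J^6-J^7/16}\le2e^{-J^2}$.

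- *$j=i$.* We have $f_i(0)\ge F_i(i)\,G_i(i-\frac14)\ge F_i(i)/2$, and $f_i(1)\le F_i(i-\frac1J)\le e^{-J}F_i(i)$. By log-concavity, $f_i(u+1)\le2e^{-J}f_i(u)$ for all $u\ge0$. So the probability measure $\nu$ with density proportional to $f_i$ has mass at most $2e^{-J}$ outside $[-1,1]$.

The conditional density of $\xi_0$ given the ball is proportional to

$$\rho(x)=e^{-x^2/2}\int e^{-(u+a-x)^2/2}\,\nu(du)\ \prod_{j\ne i}\mathbb E\,\bar f_j(x+\xi_j-u_j).$$

The product is at most $1$ everywhere. By the first two cases, it is at least $1/2$ at $x=a/2$. Using the third case and $a^2\le4\log J$, we obtain

$$\rho(a/2)\ge e^{-a^2/4-Ca},\qquad\rho(a/4)\le e^{-5a^2/16+Ca}.$$

So $\rho(a/2)>\rho(a/4)$ for large $J$. Since $(-\log\rho)''\ge1$, the mode $x_0$ of $\rho$ is at least $a/4$. Integration by parts gives

$$\int(x-x_0)^2\rho(x)\,dx\le-\int(x-x_0)\rho'(x)\,dx=\int\rho(x)\,dx .$$

The mean is therefore within $1$ of the mode, and $h_J(i,X')\ge a/4-1\ge\frac15\sqrt{\log J}$ for large $J$. ■

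Placing independent blocks of this kind at different scales gives the following result.

**Theorem 3.1**

*Let $\mathcal X=[0,2]$ and $\mathcal S=[0,1]$, and let $N$ be the uniform norm. Let $\psi:(0,\frac12]\to[1,\infty)$ tend to infinity at $0$, however slowly. There is a continuous centered Gaussian process such that*

$$\beta(r)=O(r^{-12}),\qquad\omega(r)\sqrt{\log(1/r)}\le2\psi(r)\quad(r\le\tfrac12),$$

*and such that, for $\gamma$-almost every $y$,*

$$\limsup_{r\to0}\ \mathbb E\big(Y_2\mid N(Y_{\mathcal S}-y)\le r\big)=+\infty,\qquad\liminf_{r\to0}\ \mathbb E\big(Y_2\mid N(Y_{\mathcal S}-y)\le r\big)=-\infty .$$

*In particular, for almost every $y$, the measure $P_r^y$ has no weak limit.*

**Proof:** *Construction.* Choose $r_k\le1/e$ with $\psi\ge3k2^k$ on $(0,r_k]$. Choose large integers $J_k$, with $J_{k+1}\ge2J_k$, such that the event of lemma 3.1 has probability at least $1/2$ and

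$$c_k:=\frac{k}{\sqrt{\log J_k}}\le\frac{2^{-k}}{\sqrt{\log(1/r_k)}} .$$

Let $X_k$ be independent vectors as above, with $J=J_k$ and first components $\xi_{0,k}$. Let $E$ be the $c_0$-sum of the finite-dimensional normed spaces defined by the seminorms $J_k^{-2}N_{J_k}$, after taking the quotients by their kernels.

For large $J$, the seminorm $N_J(X)$ is at most $J$ times the largest coordinate of $X$ in absolute value. The first $k$ blocks have at most $4J_k^{12}$ coordinates in all. So, if $g_1,g_2,\dots$ lists the coordinates of $X_1,X_2,\dots$, then $J_k^{-2}N_{J_k}(X_k)$ is at most the maximum of $2n^{-1/12}|g_n|$ over the $k$th block. It follows that $(X_k)_k$ is a centered Gaussian element of $E$.

By the Banach-Mazur theorem, the separable space $E$ embeds linearly and isometrically in $C[0,1]$. Let $Y_{\mathcal S}$ be the image of $(X_k)_k$. Put $Y_2=\sum_kc_k\xi_{0,k}$, and take $Y$ affine on $[1,2]$. Then

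$$\beta(r)\le-\sum_{n\ge1}\log\mathbb P\big(|g_1|\le\tfrac r2n^{1/12}\big)\le-\int_0^\infty\log\mathbb P\big(|g_1|\le\tfrac r2t^{1/12}\big)\,dt=Cr^{-12}.$$

*Stability.* In one block, the observed variables are the $\xi_0+\xi_j$, $w_j$ and $v_j$. The conditional expectation of $\xi_0$ given these variables is

$$\ell(X)=\frac1{J+1}\sum_{j=1}^J(\xi_0+\xi_j),$$

and $|\ell|\le JN_J$. Thus $Z_2=\sum_kc_k\ell_k(Y_{\mathcal S})$, where $\ell_k(Y_{\mathcal S})$ has variance at most $1$. By the Hahn-Banach theorem, we may take $\ell_k$ to be a linear form on $C[0,1]$ of norm at most $J_k^3$.

Let $Af$ be equal to $f$ on $[0,1]$ and affine on $[1,2]$, with $Af(2)=\sum_{k:\,J_k^3r\le1}c_k\ell_k(f)$. This operator gives

$$\omega(r)\le r+\sum_kc_k\min(1,J_k^3r).$$

Multiply the $k$th term by $\sqrt{\log(1/r)}$. For $r\ge r_k$, the result is at most $2^{-k}$. For every $r$ it is at most $3k$, because either $\log(1/r)\le6\log J_k$ or $J_k^3r\le\sqrt r$. Hence it is always at most $2^{-k}\psi(r)$, which proves the bound on $\omega$.

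*Divergence.* Let $y$ be the image of an independent copy $(X_k')_k$. The ball around $y$ is an intersection of independent events, one for each block. Therefore

$$m_r(y)(2)=\sum_kc_k\,h_{J_k}(J_k^2r,X_k'). \tag{16}$$

Let $r_k^*\le1/J_k$ maximize the $k$th term among the radii $i/J_k^2$, $1\le i\le J_k$. By lemma 3.1, this maximum is at least $k/5$ with probability at least $1/2$. The radius $r_k^*$ depends only on $X_k'$. Given $X_k'$, the sum of the other terms at $r_k^*$ is symmetric, because each $h_J$ is odd. Hence

$$\mathbb P\big(m_{r_k^*}(y)(2)\ge k/5\big)\ge1/4 .$$

With probability at least $1/4$, this event occurs for infinitely many $k$. The upper limit of (16) along rational $r\to0$ is then $+\infty$.

Each term of (16) is bounded for $r\le1$, since $|h_{J_k}(J_k^2r,X_k')-\ell_k(y)|\le J_k^3r$. So the event that this upper limit is $+\infty$ is a tail event, and it has probability $1$ by Kolmogorov's zero-one law. The lower limit follows by symmetry, and the last assertion follows from lemma 2.1. ■

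**Remark 3 :** For the same process and any choice of $\mu$, conditioning on the balls of $L^2(\mathcal S,\mu)$ converges almost surely, by theorem 2.1. Conditioning on uniform balls still converges in probability, by theorem 2.2. We do not know for which $p\ne2$ in $[1,\infty)$ the balls of $L^p(\mathcal S,\mu)$ give almost sure convergence for every process. □

## Appendix A. Gaussian inequalities

Below, $\Gamma$ is a centered Gaussian measure on a separable Banach space $E$, and $\eta$ is a standard Gaussian vector in $\mathbb R^n$. Facts (G1), (G2), (G5) and (G6) are standard (see [19, 20]).

**(G1)** (Prékopa, Borell) If $D\subset\mathbb R^n\times E$ is closed and convex, then $x\mapsto\Gamma\{e:(x,e)\in D\}$ is log-concave.

**(G2)** An almost surely convergent Gaussian series $\Xi$ in $E$ converges in every $L^q$, and $(\mathbb E\|\Xi\|^q)^{1/q}\le C\sqrt q\,\mathbb E\|\Xi\|$ for $q\ge1$.

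**(G3)** (Hargé [21]) If $\zeta$ has a log-concave density with respect to the law of $\eta$, then $\mathbb E\,g(\zeta-\mathbb E\zeta)\le\mathbb E\,g(\eta)$ for every convex $g\ge0$.

**(G4)** If $T:\mathbb R^n\to\mathbb R^n$ is smooth, odd and 1-Lipschitz, then $\mathbb E\,g(T(\eta))\le\mathbb E\,g(\frac\pi2\eta)$ for every convex $g\ge0$.

Indeed, $\mathbb E\,T(\eta)=0$, so the Maurey-Pisier inequality [22, theorem 2.2] bounds the left side by $\mathbb E\,g(\frac\pi2\nabla T(\eta)\eta')$, with $\eta'$ an independent copy. For a fixed matrix $H$ of norm at most $1$ and a third copy $\eta''$, the vector $H\eta'+(I-HH^T)^{1/2}\eta''$ is standard Gaussian. Jensen's inequality in $\eta''$ gives the result.

**(G5)** Let $D\subset E$ be closed, convex and symmetric. Let $\mathcal K$ be the unit ball of the Cameron-Martin space and $\Phi$ the normal distribution function. For $\rho\ge0$ and $h\in\rho\mathcal K$,

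$$\Gamma(D+\rho\mathcal K)\ge\Phi\big(\Phi^{-1}(\Gamma(D))+\rho\big),\qquad\Gamma(D+h)\ge e^{-\rho^2/2}\,\Gamma(D).$$

**(G6)** For $\delta>0$, we have $\mathbb P\big(\big||\eta|/\sqrt n-1\big|\ge\delta\big)\le2e^{-cn\delta^2}$.
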